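# VAGA Revisited: A Short Convergence Proof for the Viscosity-based Accelerated Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many learning problems ask for a minimizer of a smooth convex loss plus a non-smooth convex penalty. An example is multitask regression with shared features,

$$\min_W \ \frac12\sum_t\|X_tW_t-Y_t\|^2+\rho\|W\|_{21}. \tag{1.1}$$

Forward-backward methods suit such problems, but in infinite dimension their iterates may converge only weakly. The viscosity method of Moudafi [2], extended by Xu [3], restores strong convergence by mixing a contraction into each step. In [4], Sahu, Ansari and Yao combined it with forward-backward splitting. In [1], an inertial step was added, giving the algorithm VAGA. The main result there, Theorem 4.4, is the strong convergence of the underlying scheme.

The proof in [1] follows the usual pattern. One recursion gives boundedness by induction. A second recursion, for squared distances, is solved by a lemma on real sequences from [3]. The most compact related proof known to me, that of Tan, Zhou and Li [5], has the same two recursions and quotes a stronger sequence lemma from [6]. In [7], Suzuki reduced viscosity schemes to Browder and Halpern schemes, whose convergence must then be proved or quoted.

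This note replaces both recursions and the sequence lemma by one inequality. The hypotheses of [1] make the iterates move so slowly that, at suitable indices, the scheme can be treated as an implicit one.

Several ideas are borrowed. Inequality (4.2) is an inexact form of the classical estimate for the implicit scheme of Browder [8]; see also [2, 3]. Dividing by the viscosity parameter when the increments are negligible appears in work on hierarchical fixed points [9]. In [10], Maingé obtained convergence at selected indices and then transferred it to the others. His indices depend on the distances to the solution, whereas those used here depend only on the parameters. Proposition 4.2 uses the usual resolvent identity and Opial's argument for demiclosedness [11], both written out.

### 1.1 Contributions

- Theorem 4.4 of [1] is proved from one inequality and one geometric sum. No sequence lemma and no convergence theorem for another scheme is used.
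- Three of its six hypotheses on the parameters and iterates are shown to be unnecessary, among them $\sum\beta_n=\infty$.
- Examples show that none of the other three can be deleted from the resulting theorem.

### 1.2 Outline

Section 2 lists the textbook facts used, and Section 3 recalls the algorithm. Section 4 contains the whole proof. Section 5 gives the comparison and the examples, and Section 6 concludes.

## 2 Preliminaries

Let $\mathscr H$ be a real Hilbert space. Besides Banach's contraction principle and the existence of weakly convergent subsequences of bounded sequences, the main proof uses only the following facts [12].

**(F1)** If $A:\mathscr H\to2^{\mathscr H}$ is maximal monotone and $c>0$, then $J_c=(I+cA)^{-1}$ is a nonexpansive map defined on all of $\mathscr H$. By definition, $x=J_cw$ if and only if $(w-x)/c\in Ax$.

**(F2)** The fixed point set of a nonexpansive map $\mathscr H\to\mathscr H$ is closed and convex.

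**(F3)** The projection $P_Z$ onto a nonempty closed convex set $Z$ is nonexpansive, and $\langle w-P_Zw,\,q-P_Zw\rangle\le0$ for all $w\in\mathscr H$ and $q\in Z$.

### 2.1 Viscosity-based Forward-backward Splitting

Following [4], an operator $B:\mathscr H\to\mathscr H$ has *property $(\mathscr N)$ on $(0,\gamma)$*, where $0<\gamma\le\infty$, if $I-cB$ is nonexpansive for every $c\in(0,\gamma)$.

Throughout, $A$ is maximal monotone, $B$ has this property, and $Z=\operatorname{Zer}(A+B)$ is nonempty. The map $f:\mathscr H\to\mathscr H$ is a contraction with factor $\kappa\in[0,1)$.

For $c\in(0,\gamma)$, the map $T_c=J_c(I-cB)$ is nonexpansive. By (F1), $T_cx=x$ means $-Bx\in Ax$, so the fixed point set of $T_c$ is $Z$. Hence $Z$ is closed and convex, and the contraction $P_Zf$ has a unique fixed point $x^*$. With $u=fx^*-x^*$, (F3) gives

$$\langle u,\,q-x^*\rangle\le0\qquad\text{for all }q\in Z. \tag{2.1}$$

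## 3 VAGA

Let $\alpha_n,\beta_n\in(0,1]$ and $c_n\in(0,\gamma)$. From $x_0,x_1\in\mathscr H$, the scheme of [1] computes, for $n\ge1$,

$$\begin{aligned}
z_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
y_n&=(1-\beta_n)z_n+\beta_nfz_n,\\
x_{n+1}&=T_{c_n}y_n.
\end{aligned}\tag{3.1}$$

VAGA is the case in which $B$ is the gradient of the loss in (1.1) and $A$ is the subdifferential of the penalty.

## 4 Analysis of VAGA

Only three hypotheses are imposed, labelled as in [1]:

- **(A₁)** $\beta_n\to0$.
- **(A₄)** $c_n\ge\varepsilon$ for all $n$, for some $\varepsilon>0$.
- **(C₂)** $\eta_n:=\|x_n-x_{n-1}\|/\beta_n\to0$.

Theorem 4.4 of [1] also assumes (A₂) $\sum\beta_n=\infty$, (A₅) $\sum|c_n-c_{n+1}|<\infty$ and (C₁) $\sum\|x_{n+1}-x_n\|^2<\infty$. These are not used below, nor is the convention of [1] that $c_n$ has a limit in $(0,\gamma)$.

Condition (C₂) compares $x_{n+1}-x_n$ with $\beta_{n+1}$, but the proof needs a comparison with $\beta_n$. So consider

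$$S=\{n\ge1:\ \beta_{n+1}\le2\beta_n\}.$$

This set is infinite, since otherwise $\beta_n\to\infty$. Put $\delta_n=\eta_n+2\eta_{n+1}$. Then $\delta_n\to0$ and

$$\|z_n-x_{n+1}\|\le\|x_n-x_{n-1}\|+\|x_{n+1}-x_n\|\le\beta_n\delta_n\qquad(n\in S). \tag{4.1}$$

### 4.1 Boundedness

Write $r_n=\|y_n-x^*\|$. Since $T_{c_n}$ is nonexpansive and fixes $x^*$, we have $\|x_{n+1}-x^*\|\le r_n$.

**Proposition 4.1.** *For every $n\in S$,*

$$(1-\kappa)\,r_n^2\le\langle u,\,y_n-x^*\rangle+\delta_nr_n. \tag{4.2}$$

*In particular, $\{y_n\}_{n\in S}$ and $\{z_n\}_{n\in S}$ are bounded.*

*Proof.* By (4.1), $\|z_n-x^*\|\le r_n+\beta_n\delta_n$. Therefore the vector

$$y_n-x^*-\beta_nu=(1-\beta_n)(z_n-x^*)+\beta_n(fz_n-fx^*)$$

has norm at most $(1-(1-\kappa)\beta_n)\,r_n+\beta_n\delta_n$. Taking its inner product with $y_n-x^*$ gives

$$r_n^2-\beta_n\langle u,\,y_n-x^*\rangle\le(1-(1-\kappa)\beta_n)\,r_n^2+\beta_n\delta_nr_n.$$

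Cancel $r_n^2$ and divide by $\beta_n$ to obtain (4.2). By Cauchy–Schwarz, $(1-\kappa)r_n\le\|u\|+\delta_n$, so both sequences are bounded. □

### 4.2 Convergence Analysis

**Proposition 4.2.** *If $y_n\rightharpoonup q$ along a subsequence of $S$, then $q\in Z$.*

*Proof.* Put $d_n=x_{n+1}-y_n$. By (4.1), Proposition 4.1 and (A₁),

$$\|d_n\|\le\beta_n\big(\delta_n+\|fz_n-z_n\|\big)\to0\quad\text{along }S.$$

By (F1), $-d_n/c_n-By_n\in Ax_{n+1}$. Applying (F1) again, with step $\varepsilon\in(0,\gamma)$, gives

$$x_{n+1}=J_\varepsilon\big(y_n-\varepsilon By_n+(1-\varepsilon/c_n)\,d_n\big). \tag{4.3}$$

The maps $J_\varepsilon$ and $I-\varepsilon B$ are nonexpansive, and $0\le1-\varepsilon/c_n\le1$. Hence $\|x_{n+1}-T_\varepsilon q\|\le\|y_n-q\|+\|d_n\|$, and so

$$\|y_n-T_\varepsilon q\|\le\|y_n-q\|+2\|d_n\|.$$

Squaring and cancelling $\|y_n-q\|^2$ yields

$$\|q-T_\varepsilon q\|^2+2\langle y_n-q,\,q-T_\varepsilon q\rangle\le4\|d_n\|\big(\|y_n-q\|+\|d_n\|\big).$$

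Along the subsequence, the inner product and the right side tend to $0$. Thus $q=T_\varepsilon q$, that is, $q\in Z$. □

**Theorem 4.3.** *Let $A$ be maximal monotone, let $B$ have property $(\mathscr N)$ on $(0,\gamma)$, and suppose that $\operatorname{Zer}(A+B)\ne\emptyset$. Let $f$ be a contraction, and let $\{x_n\}$ be generated by (3.1) with $\alpha_n,\beta_n\in(0,1]$ and $c_n\in(0,\gamma)$. If (A₁), (A₄) and (C₂) hold, then $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_{\operatorname{Zer}(A+B)}fx^*$.*

*Proof.* The sequence $\{y_n\}_{n\in S}$ is bounded, and its weak subsequential limits lie in $Z$. By (2.1), $\limsup_{n\in S}\langle u,y_n-x^*\rangle\le0$. So (4.2) gives $r_n\to0$ along $S$.

For an arbitrary $n\ge1$, let $m$ be the least element of $S$ with $m\ge n$. Then $\beta_k<\beta_{k+1}/2$ for $n\le k<m$, and $\beta_{m+1}\le2\beta_m$. Therefore

$$\sum_{k=n+1}^{m+1}\beta_k\le\Big(2+1+\frac12+\frac14+\cdots\Big)\beta_m=4\beta_m.$$

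With $M=\sup_k\eta_k<\infty$, the triangle inequality gives

$$\|x_n-x^*\|\le\|x_{m+1}-x^*\|+\sum_{k=n+1}^{m+1}\eta_k\beta_k\le r_m+4M\beta_m.$$

As $n\to\infty$, the index $m$ tends to infinity within $S$, so the right side tends to $0$. □

This contains Theorem 4.4 of [1]. Theorem 4.5 of [1], on minimization, follows under the same reduced hypotheses.

**Theorem 4.4.** *Let $g:\mathscr H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $h:\mathscr H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Suppose that $Z=\operatorname{argmin}(g+h)$ is nonempty. Let $\{x_n\}$ be generated by (3.1) with $T_c=\operatorname{prox}_{ch}(I-c\nabla g)$ and $c_n\in(0,2/L)$. Under (A₁), (A₄) and (C₂), $\{x_n\}$ converges strongly to $x^*=P_Zfx^*$.*

*Proof.* The following facts are standard [12]. The operator $A=\partial h$ is maximal monotone, with $J_c=\operatorname{prox}_{ch}$. By the Baillon–Haddad theorem, $B=\nabla g$ has property $(\mathscr N)$ on $(0,2/L)$. The zeros of $A+B$ are the minimizers of $g+h$. Now apply Theorem 4.3. □

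## 5 Comparison and Examples

### 5.1 Comparison of the Proofs

| Step | Proof in [1] | Section 4 |
|---|---|---|
| Boundedness | Induction on a first recursion | Cauchy–Schwarz in (4.2) |
| Variable step sizes | Convergence of $c_n$ and an estimate quoted from [4] | Identity (4.3) |
| Weak limits | Demiclosedness principle, quoted | One squaring, written out |
| Strong convergence | A second recursion and a quoted sequence lemma | (4.2) again and a geometric sum |
| Hypotheses | (A₁), (A₂), (A₄), (A₅), (C₁), (C₂) | (A₁), (A₄), (C₂) |

The method of [5, 6] needs, in addition to the two recursions, a descent estimate for averaged maps and a sequence lemma with a subsequence condition. Neither occurs in Section 4. The sequence lemmas in [1, 5, 6] all require (A₂), so they do not apply under the hypotheses of Theorem 4.3.

The saving comes from using (C₂) in full. As in [1], this is a condition on the generated iterates. Theorems such as those of [5] assume (A₂) together with the weaker condition $\alpha_n\eta_n\to0$. Those are different statements, and they are not reproved here.

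### 5.2 Role of the Hypotheses

All examples are in $\mathscr H=\mathbb R$.

- **(A₁) and (A₄) cannot be deleted from Theorem 4.3.** Take $A=0$, $B=I$ and $f\equiv1$, so that $x^*=0$. Let $x_0=x_1=\frac12$ and $c_n=\beta_n/(1+\beta_n)$. Then $y_n=(1+\beta_n)/2$ and $x_n=\frac12$ for all $n$, so (C₂) holds. Of the three hypotheses, only (A₁) fails when $\beta_n=1$, and only (A₄) fails when $\beta_n=1/n$.

- **(C₂) cannot be deleted either.** Take $A=B=0$, $f=0$, $\alpha_n=c_n=1$ and
$$\beta_n=1-\frac{\sqrt{n+1}}{2\sqrt n-\sqrt{n-1}}.$$
Strict concavity of the square root gives $\beta_n\in(0,1)$, and $\beta_n\to0$. From $x_0=0$ and $x_1=1$, the scheme produces $x_n=\sqrt n$.

- **Theorem 4.3 covers cases excluded in [1].** Take $A=0$, $B=I$, $f=0$ and $\beta_n=n^{-2}$, and let $c_n$ alternate between $\frac34$ and $\frac54$. Then $|x_{n+1}|\le\frac34\max\{|x_n|,|x_{n-1}|\}$. The iterates decay geometrically, so (A₁), (A₄) and (C₂) hold, while (A₂) and (A₅) fail.

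## 6 Conclusions

At indices where $\beta_{n+1}\le2\beta_n$, the single inequality (4.2) yields both boundedness and strong convergence of the VAGA iterates. A geometric sum carries the convergence to all other indices. This proves the main theorem of [1] without a sequence lemma and without its hypotheses (A₂), (A₅) and (C₁).
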